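# Imperfectly antagonistic interactions stabilise only a limited fraction of unstable variables: a sharp bound for zero-mean Gaussian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Curé and Neri showed that negatively correlated random interactions can stabilise a large linear system in which a finite fraction of the variables is unstable in isolation. We determine how large this fraction can be. Let the couplings form independent, zero-mean Gaussian pairs with correlations at most $\theta<1$ in absolute value, and let the network, the variances and the growth rates be arbitrary. The supremum of the fractions that can be stabilised with probability tending to one is $\theta^2/(1+\theta^2)$ for $\theta\le 1/2$, and $\theta/(4-3\theta)$ for $\theta\ge1/2$. Core–periphery networks approach this value. At a fixed distance above it, the probability of instability is bounded below, uniformly in the system size and the network. For dense networks with bounded parameters this probability tends to one, also for sub-Gaussian couplings with bounded conditional densities. For dense Gaussian networks with bounded parameters and equal variances, the threshold drops to $\theta^2/(2-\theta)^2$.

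## 1 Introduction

Let $n$ real variables evolve according to

$$\partial_t\vec x(t)=\mathbf A\,\vec x(t).\tag{1}$$

We call $\mathbf A$ stable if its spectrum lies in the open left half-plane. Since May [1], random matrices $\mathbf A$ have served as models for the Jacobians of large ecosystems. The diagonal entry $D_i=A_{ii}$ is the growth rate of variable $i$ in isolation. We call $i$ *unregulated* if $D_i\ge0$, and we write $q$ for the fraction of unregulated variables.

Curé and Neri [2] found that a fully connected system can be stable with a positive fraction of positive growth rates, provided that the correlation $\tau$ between $A_{ij}$ and $A_{ji}$ is negative. One of their examples has $q=0.1$ and $\tau=-0.7$. We ask how far this effect can be pushed when the correlation is limited, but the growth rates, the network and the strength of every link can be chosen freely.

Answers exist for particular ensembles. Barabás, Michalska-Smith and Allesina [3] concluded, from food-web data and random matrix calculations, that most species must regulate themselves. For equal variances and two-valued growth rates, the stability boundary can be computed from the equations of Refs. [2,3]. For a consumer–resource model with correlation of magnitude $\theta$, Blumenthal, Rocks and Mehta [4] found with the cavity method that stability is lost when the ratio of consumers to resources reaches $\theta^2$. This corresponds to $q=\theta^2/(1+\theta^2)$, and to the edge of the non-Hermitian Wishart ensemble [5].

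For dense matrices with a variance profile, self-consistent equations describe a region that contains the spectrum [6,7]. Proofs that the spectrum fills such a region require regular, dense profiles [8,9]. Sparse antagonistic matrices behave differently [10,11]. None of these works gives a limit that holds across all networks.

Here we obtain such a limit for independent, zero-mean Gaussian pairs with $|\tau|\le\theta<1$. It is

$$q_{\rm net}(\theta)=\begin{cases}\dfrac{\theta^2}{1+\theta^2},&\theta\le\frac12,\\[2mm]\dfrac{\theta}{4-3\theta},&\theta\ge\frac12.\end{cases}\tag{2}$$

No sequence of such systems with $q$ a fixed distance above $q_{\rm net}$ is stable with probability tending to one (Theorem 1), while every smaller fraction can be stabilised (Theorem 3). Thus no network beats the consumer–resource value when $\theta\le1/2$, and a better architecture exists when $\theta>1/2$. For the Gaussian version of the ensemble of Ref. [2], with bounded growth rates, the threshold is

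$$q_{\rm hom}(\theta)=\frac{\theta^2}{(2-\theta)^2}.\tag{3}$$

The main difficulty is that an arbitrary network has no limiting spectral distribution to analyse. We instead derive cavity inequalities at finite $n$, and use stability itself to control their errors.

Section 2 defines the model and Sec. 3 presents the cavity inequalities. Section 4 derives the bounds on $q$, Sec. 5 constructs systems that approach them, and Sec. 6 discusses the assumptions. The longer derivations are in the appendices.

## 2 Random matrices with heterogeneous growth rates on arbitrary networks

Fix $0<\theta<1$. We study

$$A_{ij}=D_i\delta_{i,j}+J_{ij},\qquad J_{ij}=\sigma_{ij}\xi_{ij},\tag{4}$$

where $D_i\in\mathbb R$ and $\sigma_{ij}\ge0$ are deterministic and $\sigma_{ii}=0$. The pairs $(\xi_{ij},\xi_{ji})$, $i<j$, are real and independent, with

$$\langle\xi_{ij}\rangle=0,\qquad\langle\xi_{ij}^2\rangle=1,\qquad\langle\xi_{ij}\xi_{ji}\rangle=\tau_{ij}\in[-\theta,\theta].\tag{5}$$

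The model is *Gaussian* if each pair is jointly Gaussian. The $\sigma_{ij}$ may vanish, need not be symmetric, and may be tailored to the growth rates. We set $U=\{i:D_i\ge0\}$, $V=[n]\setminus U$ and $q=|U|/n$.

The zero-mean ensemble of Ref. [2] has $\sigma_{ij}^2=\sigma^2/n$ and $\tau_{ij}=\tau$. Its random growth rates are covered by conditioning on them.

## 3 Cavity method for matrices of finite size

In this section the model is Gaussian and all $D_i\ne0$. Each principal minor of $\mathbf A$ is then a nonzero polynomial in the $\xi_{ij}$, and so is almost surely nonzero. Let $\mathcal B$ be the event that $\mathbf A$ has an eigenvalue in $[0,\infty)$. Limits refer to sequences of ensembles, whose sizes are arbitrary.

A superscript $(i)$ or $(ij)$ means that the corresponding rows and columns are deleted. Let $\Delta,\Delta_i,\Delta_{ij}$ be the determinants of $-\mathbf A,-\mathbf A^{(i)},-\mathbf A^{(ij)}$, and let $\mathbf G,\mathbf G^{(i)},\mathbf G^{(ij)}$ be their inverses, padded with zeros. For a given $i$, put

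$$r_j=\xi_{ij},\qquad y_j=\xi_{ji},\qquad W_{jk}=\sigma_{ij}G^{(i)}_{jk}\sigma_{ki}\qquad(j,k\ne i).$$

The Schur complement formula gives

$$\frac1{G_{ii}}=\frac{\Delta}{\Delta_i}=-D_i-\vec r^{\,T}\mathbf W\vec y,\qquad\sigma_{ij}G_{ji}=G_{ii}(\mathbf W\vec y)_j,\qquad\sigma_{ji}G_{ij}=G_{ii}(\mathbf W^T\vec r)_j.\tag{6}$$

Our central quantity is the *feedback* along a link,

$$F_{ij}=F_{ji}=\sigma_{ij}\sigma_{ji}\left|\Delta_{ij}/\Delta\right|=|G_{ii}W_{jj}|.\tag{7}$$

Errors are measured by

$$\beta_i=|G_{ii}|\,\|\mathbf W\|_{\rm HS},\qquad R_{ij}=\sigma_{ij}\sigma_{ji}|G_{ij}G_{ji}|,$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

### 3.1 An unregulated variable needs feedback

**Lemma 1.** *For every $i$, $\mathbb P(\Delta_i\le0)\le\pi\,\mathbb P(\mathcal B)/\arccos\theta$.*

*Proof.* Condition on $\mathbf A^{(i)}$ with $\Delta_i\le0$. This matrix has an eigenvalue $z\ge0$. The adjugate of $z-\mathbf A^{(i)}$ has the form $\vec u\,\vec v^{\,T}$ with real, possibly zero, vectors. Hence

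$$\det(z-\mathbf A)=-\Big(\sum_jJ_{ij}u_j\Big)\Big(\sum_jJ_{ji}v_j\Big).$$

The two factors are centred and jointly Gaussian. Unless one vanishes identically, their correlation is at least $-\theta$, by the Cauchy–Schwarz inequality. Their product is therefore nonnegative with probability at least $\arccos(\theta)/\pi$. In that case $\mathbf A$ has a real eigenvalue in $[z,\infty)$. ∎

**Lemma 2.** *Draw an index $i$ and an invertible $\mathbf A^{(i)}$ from any joint law, and then draw row and column $i$ afresh from the Gaussian model. If $\Delta>0$ with probability tending to one, then $\beta_i+\sum_jR_{ij}\to0$ in probability.*

*Proof.* Given $i$, $\mathbf A^{(i)}$ and $\vec y$, the variable $\Delta$ is Gaussian, with standard deviation at least $\sqrt{1-\theta^2}\,|\Delta_i|\,|\mathbf W\vec y|$. It can be positive with probability near one only if this deviation is negligible compared with its mean. Thus $|G_{ii}||\mathbf W\vec y|\to0$ in probability, and likewise $|G_{ii}||\mathbf W^T\vec r|\to0$. By Eq. (6), the product of these quantities bounds $\sum_jR_{ij}$.

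If $\mathbf W\neq0$, then $|\mathbf W\vec y|^2/\|\mathbf W\|_{\rm HS}^2$ is a convex combination of squared standard normals. By Jensen's inequality, its moment of order $-1/4$ is bounded by an absolute constant. Hence $\beta_i\to0$ too. ∎

Given $\mathbf A^{(i)}$, the form $\vec r^{\,T}\mathbf W\vec y$ has mean $\sum_j\tau_{ij}W_{jj}$ and variance

$$\sum_{j,k}\left(W_{jk}^2+\tau_{ij}\tau_{ik}W_{jk}W_{kj}\right)\le2\|\mathbf W\|_{\rm HS}^2.$$

Equation (6) therefore gives $1+D_iG_{ii}\le\theta\sum_jF_{ij}+\beta_i|Z_i|$, with $\langle Z_i^2\rangle\le2$. If $\mathbb P(\mathcal B)\to0$, the two lemmas show that $G_{ii}>0$ with probability tending to one and that $\beta_i\to0$. Consequently,

$$\theta\sum_jF_{ij}\ge1-o(1)\quad\text{in probability, uniformly in }i\in U.\tag{8}$$

### 3.2 The available feedback is limited

We probe the system with an independent standard Gaussian force $\vec\zeta$. The stationary responses of the cavity systems are $\vec x^{(i)}=\mathbf G^{(i)}\vec\zeta$ and $\vec x^{(ij)}=\mathbf G^{(ij)}\vec\zeta$. Define

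$$|\vec x|_i=\Big(1+\sum_k\sigma_{ik}^2x_k^2\Big)^{1/2},\qquad h_{ij}=\zeta_i+\sum_kJ_{ik}x_k^{(ij)},\qquad\gamma_{ij}=\frac{h_{ij}}{|\vec x^{(ij)}|_i}.$$

Given all variables that carry neither index $i$ nor index $j$, the fields $\gamma_{ij}$ and $\gamma_{ji}$ are independent standard normals.

Fix $K\ge1$. Let $\psi(\gamma)=\min(\gamma^2,K^2)$, and let $\bar\psi$ be its standard normal average. Let $\chi_i$ be the indicator of the event $\beta_i+\sum_jR_{ij}\le K^{-5}$. The truncated feedback is

$$\tilde F_{ij}=F_{ij}\,\psi(\gamma_{ij})\psi(\gamma_{ji})\,\chi_i\chi_j,\qquad\tilde F_{ii}=0.$$

**Proposition 3.** *For every deterministic $\vec f\in[0,1]^n$,*

$$\sum_{i,j}f_if_j\langle\tilde F_{ij}\rangle\le\sum_if_i^2+\frac{2n}K.\tag{9}$$

This is a finite-size counterpart of May's criterion and of the de Almeida–Thouless condition [12]. We derive it in Appendix A.

To combine Eqs. (8) and (9), we must exclude that the feedback on $i$ comes from a few atypical neighbours, which the truncation would discard. Appendix B does this and proves the following.

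**Proposition 4.** *If $\mathbb P(\mathcal B)\to0$ and $K$ is fixed, then uniformly in $i\in U$,*

$$\theta\sum_j\langle\tilde F_{ij}\rangle\ge\bar\psi^{\,2}-o(1).\tag{10}$$

## 4 Largest fraction of unregulated variables

Both thresholds come from one elementary optimisation.

**Lemma 5.** *Let $\mathcal F(a,b)=a^2F_{UU}+2abF_{UV}+b^2F_{VV}$ have nonnegative coefficients, and let $\eta\ge0$. Suppose that*

$$\theta(F_{UU}+F_{UV})\ge q-\eta,\qquad\mathcal F(1,b)\le q+(1-q)b^2+\eta\quad\text{for }0\le b\le1.\tag{11}$$

*Then $q\le q_{\rm net}(\theta)+12\eta$. If $\mathcal F$ is also positive semidefinite, then $q\le q_{\rm hom}(\theta)+12\eta$.*

*Proof.* Take $b=\min(\theta,1/2)$. Since $\mathcal F(1,b)\ge2b(F_{UU}+F_{UV})$, we get

$$q\,(2b/\theta-1+b^2)\le b^2+3\eta.$$

The bracket is at least $1/4$, and the two values of $b$ give the two branches of Eq. (2).

For the second claim we use

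$$\mathcal F(1,\theta/2)-\mathcal F(\theta-1,\theta/2)=\theta(2-\theta)(F_{UU}+F_{UV}).$$

Together with Eq. (11) and $\mathcal F\ge0$, this gives $q(1-\theta/2)^2\le\theta^2/4+3\eta$. ∎

### 4.1 Arbitrary networks

**Theorem 1.** *For every $\theta\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$ with the following property. In every Gaussian model (4)–(5) with $q\ge q_{\rm net}(\theta)+\varepsilon$, the matrix $\mathbf A$ has a real nonnegative eigenvalue with probability at least $\delta$. The constant $\delta$ does not depend on $n$, $D_i$, $\sigma_{ij}$ or $\tau_{ij}$.*

*Proof.* Otherwise there is a sequence of such ensembles with $\mathbb P(\mathcal B)\to0$. Matrices with an eigenvalue in $[0,\infty)$ form a closed set. We can therefore replace each $D_i=0$ by a sufficiently small positive number while keeping $\mathbb P(\mathcal B)\to0$.

For $X,Y\in\{U,V\}$ set $F_{XY}=n^{-1}\sum_{i\in X,j\in Y}\langle\tilde F_{ij}\rangle$. Apply Proposition 3 with $f=1$ on $U$ and $f=b$ on $V$. With Proposition 4, this gives Eq. (11) with $\eta=1-\bar\psi^{\,2}+2/K+o(1)$. For large $K$, Lemma 5 gives a contradiction. ∎

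If unregulated variables do not interact with each other, then $F_{UU}=0$ and we may take $b=\theta$ for every $\theta$. For such networks Theorem 1 holds with $\theta^2/(1+\theta^2)$ in place of $q_{\rm net}$, which is the value of Ref. [4].

### 4.2 Dense networks

We call a sequence of models *dense and bounded* if there is a constant $\Lambda$ such that, for all $n$ and $i\ne j$:

- $|D_i|\le\Lambda$ and $\Lambda^{-1}\le n\sigma_{ij}^2\le\Lambda$;
- $\langle\exp(\xi_{ij}^2/\Lambda)\rangle\le2$;
- given $\xi_{ji}$, the variable $\xi_{ij}$ has a density bounded by $\Lambda$.

The pairs need not be Gaussian. As in Ref. [2], we also allow a term $\mu/n$, with $\mu\in\mathbb R$ fixed, to be added to every entry.

**Theorem 2.** *Consider a dense and bounded sequence, and fix $\varepsilon>0$. If $q\ge q_{\rm net}(\theta)+\varepsilon$, then $\mathbf A$ has an eigenvalue with positive real part with probability tending to one as $n\to\infty$. If all $\sigma_{ij}$ with $i\neq j$ are equal, then $q\ge q_{\rm hom}(\theta)+\varepsilon$ suffices.*

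Appendix D proves this by obtaining Eq. (11) directly in the limit of large $n$.

## 5 Stable systems up to the thresholds

**Theorem 3.** *Consider Gaussian models with all $\tau_{ij}=-\theta$, in which $\lceil qn\rceil$ variables have growth rate $d_+>0$ and the others have growth rate $d_-<0$. In each of the following cases the constants can be chosen, independently of $n$, so that $\mathbf A$ is stable with probability tending to one.*

1. *$0<q<q_{\rm hom}(\theta)$, and $\sigma_{ij}^2=1/n$ for $i\ne j$.*
2. *$0<q<q_{\rm net}(\theta)$, and $n\sigma_{ij}^2$ takes one positive value within $U$, another between $U$ and $V$, and the value zero within $V$. The zero may be replaced by any sufficiently small positive constant.*

Hence the thresholds in Theorems 1 and 2 cannot be lowered.

The proof uses two lemmas, both derived in Appendix C. Label $U$ and $V$ by $a=1,2$, with fractions $q_1=q$, $q_2=1-q$ and rates $d_1=d_+$, $d_2=d_-$. For distinct $i$ in group $a$ and $j$ in group $b$, let $\sigma_{ij}^2=\sigma_{ji}^2=s_{ab}/(q_bn)$. The first lemma is a version of the criterion of Refs. [6,7].

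**Lemma 6.** *Suppose that for every $z$ with $\operatorname{Re}z\ge0$ there are nonzero $m_1,m_2\in\mathbb C$ such that*

$$\frac1{m_a}=z-d_a+\theta\sum_bs_{ab}m_b,\tag{12}$$

*and such that the matrix $(|m_a|^2s_{ab})$ has spectral radius less than one. Then there is a constant $C$ such that, with probability tending to one, $\|(z-\mathbf A)^{-1}\|\le C$ for all $\operatorname{Re}z\ge0$.*

**Lemma 7.** *Let $w_0,d>0$, $0<p<1$ and $|\kappa|\le\theta$. Set $\alpha_1=(1-p)w_0^2$, $\alpha_2=p(w_0+d)^2$, and*

$$\phi(w)=w-\frac{\theta\alpha_1}w+\frac{\kappa\alpha_2}{w+d},\qquad\Omega=\Big\{w\in\mathbb C:\frac{\alpha_1}{|w|^2}+\frac{\alpha_2}{|w+d|^2}<1\Big\}.$$

*Then $\phi(\Omega)$ contains the half-plane $\operatorname{Re}z>\phi(w_0)$.*

### 5.1 Equal variances

Here $s_{ab}=q_b$. Choose

$$p=\frac{1-\sqrt q}2,\qquad w_0=\sqrt{\frac q{1-p}},\qquad w_0+d=\sqrt{\frac{1-q}p},\qquad\kappa=-\theta.$$

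Then $\alpha_a=q_a$, and $d>0$ because $p<1-q$. Substitution gives

$$\phi(w_0)=w_0\Big[1-\frac\theta2\big(1+q^{-1/2}\big)\Big],$$

which is negative exactly when $q<q_{\rm hom}(\theta)$.

Take $0<d_+<\min(d,-\phi(w_0))$ and $d_-=d_+-d$. With $m_1=1/w$ and $m_2=1/(w+d)$, the conditions of Lemma 6 become $z-d_+=\phi(w)$ and $w\in\Omega$. Lemma 7 provides such a $w$ whenever $\operatorname{Re}z\ge0$. This proves part 1.

### 5.2 Core–periphery networks

Let $c=q/(1-q)$. The supremum of $\theta\sqrt p/(1-\theta+\theta p)$ over $0<p<1$ is $\theta$ for $\theta\le1/2$. For $\theta>1/2$ it is $\frac12\sqrt{\theta/(1-\theta)}$, reached at $p=(1-\theta)/\theta$. Hence $q<q_{\rm net}(\theta)$ lets us fix $p\in(0,1)$ such that $y=\sqrt{c/p}$ satisfies

$$y\,(1-\theta+\theta p)<\theta.$$

Set $d=\theta c$, $\kappa=\theta^2$ and $w_0=y-d=y(1-\theta py)>0$. Then $\alpha_2=c$ and

$$\phi(w_0)-\theta=w_0\,(1-\theta+\theta p-\theta/y)<0.\tag{13}$$

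For a large constant $\Gamma\ge1$, define the system by

$$d_+=\frac1\Gamma,\qquad d_-=-\Gamma,\qquad(s_{ab})=\begin{pmatrix}\alpha_1&\Gamma\\c\Gamma&0\end{pmatrix}.$$

Put $m_1=1/w$ and $\Gamma m_2=w/(w+d+wz/\Gamma)$, which solves Eq. (12) for $a=2$. The remaining conditions of Lemma 6 are

$$z=\frac1\Gamma+w-\frac{\theta\alpha_1}w-\frac{\theta w}{w+d+wz/\Gamma},\qquad\frac{\alpha_1}{|w|^2}+\frac c{|w+d+wz/\Gamma|^2}<1.\tag{14}$$

If $\operatorname{Re}z\ge0$ and $|w|\ge2d$, then $|w+d+wz/\Gamma|\ge|w|/2$. Rouché's theorem on the disc $|w-z|\le5$ therefore solves Eq. (14) for all such $z$ with $|z|\ge Z$, where $Z$ does not depend on $\Gamma$.

At $1/\Gamma=0$, Eq. (14) reads $z+\theta=\phi(w)$ with $w\in\Omega$. By Eq. (13) and Lemma 7, this has a solution for every $\operatorname{Re}z\ge0$. By Hurwitz's theorem, a solution persists under small changes of $(z,1/\Gamma)$. The half-disc $\{\operatorname{Re}z\ge0,\ |z|\le Z\}$ is compact, so one finite $\Gamma$ works for all $z$, and Lemma 6 gives stability.

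Finally, the resolvent bound in Lemma 6 shows that stability survives any perturbation of norm below $1/C$. A sufficiently weak Gaussian block within $V$ is such a perturbation with probability tending to one. This proves part 2. ∎

## 6 Discussion

For the correlation $\tau=-0.7$ used in Ref. [2], optimising the growth rates raises the fraction of unstable variables from $10\%$ to about $29\%$. Optimising the network too raises it to about $37\%$, and no Gaussian model (4)–(5) with $\theta=0.7$ does better. A limiting fraction above one half is possible in these models exactly when $\theta>4/5$.

The predator–prey pairs of Allesina and Tang [13] have opposite signs and independent half-normal magnitudes, so $\theta=2/\pi$. For dense and bounded systems with these pairs, Theorem 2 gives the limit $1/(\pi-1)^2\approx22\%$ for equal variances and $1/(2\pi-3)\approx30\%$ in general.

The change of formula at $\theta=1/2$ reflects a change of architecture. For $\theta\le1/2$ our construction approaches the optimum as $p\to1$, where $\alpha_1\to0$ and the network becomes bipartite. For $\theta>1/2$, interactions among the unstable variables are necessary to approach the optimum, by the remark after Theorem 1.

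Theorem 1 fails if nothing beyond Eq. (5) is assumed about the couplings. Take a path with $D_1=-1$ and all other $D_i=0$. Draw each pair of couplings uniformly from $\pm(x,-1/x)$ and $\pm(-1/x,x)$. Its correlation $-2/(x^2+x^{-2})$ can be arbitrarily close to zero. A diagonal similarity makes the couplings antisymmetric, after which a normalised eigenvector $\vec v$ has $\operatorname{Re}\lambda=-|v_1|^2$. On a path $v_1\ne0$, so this system is always stable, with $q=1-1/n$.

The probability in Theorem 1 need not tend to one. On a directed ring of even length with equal growth rates, there is no real eigenvalue with probability $1/2$. We have not shown that the probability of *stability*, which also involves complex eigenvalues, tends to zero on every network above the threshold. Nor have we computed $\delta$. It also remains open how Eq. (2) changes when the couplings have means comparable to their standard deviations.

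## Appendix A. Derivation of Eq. (9)

Set $N_{ij}=\sigma_{ij}|x_j^{(i)}|/|\vec x^{(i)}|_i$, so that $\sum_jN_{ij}^2\le1$. Given all variables that do not carry the index $i$, the number $N_{ij}$ is fixed and $\gamma_{ij}$ is standard normal. The inequality $2ab\le a^2+b^2$ thus gives

$$\sum_{i\ne j}f_if_j\langle N_{ij}N_{ji}|\gamma_{ij}\gamma_{ji}|\rangle\le\sum_{i\ne j}f_i^2\langle N_{ij}^2\gamma_{ij}^2\rangle\le\sum_if_i^2.\tag{15}$$

We now compare the left-hand side with the feedback. Applying $-\mathbf A^{(i)}$ to $\vec x^{(i)}-\vec x^{(ij)}$ gives $h_{ji}$ in coordinate $j$ and zero elsewhere. Hence

$$x_k^{(i)}=x_k^{(ij)}+G_{kj}^{(i)}h_{ji},\qquad\text{and in particular}\quad x_j^{(i)}=G_{jj}^{(i)}h_{ji}.\tag{16}$$

With $u_{ij}=|\vec x^{(ij)}|_i/|\vec x^{(i)}|_i$, it follows that

$$N_{ij}N_{ji}|\gamma_{ij}\gamma_{ji}|=\sigma_{ij}\sigma_{ji}\big|G_{jj}^{(i)}G_{ii}^{(j)}\big|\,u_{ij}u_{ji}\,\gamma_{ij}^2\gamma_{ji}^2.\tag{17}$$

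Write $e=G_{ij}G_{ji}$ and $d=\Delta_{ij}/\Delta=G_{ii}G_{jj}-e$. Then $|G_{jj}^{(i)}G_{ii}^{(j)}|=d^2/|d+e|\ge|d|-|e|$. The factor in front of $u_{ij}u_{ji}$ in Eq. (17) is therefore at least $F_{ij}-R_{ij}$.

Let $\omega_{ij}=1-\min(u_{ij},1)$. By Eq. (16) and the triangle inequality,

$$\omega_{ij}\le\frac{|h_{ji}|}{|\vec x^{(i)}|_i}\Big(\sum_k\sigma_{ik}^2\big(G_{kj}^{(i)}\big)^2\Big)^{1/2}.$$

Multiplying by $F_{ij}$ gives $F_{ij}\omega_{ij}\le N_{ij}|G_{ii}|(\sum_kW_{kj}^2)^{1/2}$. The Cauchy–Schwarz inequality then yields

$$\sum_jF_{ij}\omega_{ij}\le\beta_i.\tag{18}$$

In Eq. (17), use $u\ge1-\omega\ge0$, $\gamma^2\ge\psi(\gamma)$ and $\psi\le K^2$. This gives

$$\tilde F_{ij}\le N_{ij}N_{ji}|\gamma_{ij}\gamma_{ji}|+K^4\chi_i\chi_j\,(F_{ij}\omega_{ij}+F_{ij}\omega_{ji}+R_{ij}).$$

By Eq. (18) and the definition of $\chi_i$, the last terms sum to at most $2n/K$. Equation (15) completes the proof. ∎

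## Appendix B. Derivation of Eq. (10)

We show that a neighbour chosen in proportion to its feedback has a nearly unbiased row and column. The bias has the form treated in the next lemma.

**Lemma 8.** *Consider a sequence of Gaussian measures $\mathbb P_0$, of any finite dimensions. Let $Q$ be an affine function, and let $P$ be a positive constant plus a finite sum of absolute values of affine functions. Let $\mathbb P_1$ have density proportional to $1/(|Q|+P)$ with respect to $\mathbb P_0$. If $\mathbb P_1(P<\epsilon Q)\to1$ for every $\epsilon>0$, then $\|\mathbb P_1-\mathbb P_0\|_{\rm TV}\to0$.*

*Proof.* We may take $\mathbb P_0$ standard and write $Q=a+st$, where $s\ge0$ and $t$ is the first coordinate. The function $H=|Q|+P$ satisfies

$$H((1-\lambda)u+\lambda v)\le|1-\lambda|H(u)+|\lambda|H(v)\qquad\text{for all real }\lambda.$$

*Step 1: $Q$ is nearly constant.* This is immediate if $s=0$, so let $s>0$. Fix the other coordinates. The set $\{t:P<Q\}$, if nonempty, is an interval with left endpoint $t_0\ge-a/s$. For $t$ in this interval put $\ell=t-t_0$. Since $H(t_0)\le2Q(t_0)\le2H(t)$,

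$$H(u)\le\big(1+3|u-t|/\ell\big)H(t)\qquad\text{for all }u\in\mathbb R.\tag{19}$$

Reflection about $t_0$ maps the interval into $\{P\ge Q\}$. It increases $H$ by a factor of at most $7$, and decreases the normal density $\varphi$ by a factor of at most $e^{2\ell(|t|+\ell)}$. For each fixed $M$, therefore,

$$\mathbb P_1\big(P<Q,\ \ell(|t|+\ell)\le M\big)\le7e^{2M}\,\mathbb P_1(P\ge Q)\to0.\tag{20}$$

Where $\ell(|t|+\ell)\ge1$, we have $1/\ell\le1+|t|$. Equation (19) for $|u|\le1$ then gives

$$\frac1{H(t)}\le C(1+|t|)^2\int\frac{\varphi(u)}{H(u)}\,du.$$

The part of this region with $|t|>M$ thus has $\mathbb P_1$-probability at most $C\int_{|t|>M}(1+|t|)^2\varphi(t)\,dt$. So $t$ is tight under $\mathbb P_1$, and Eq. (20) shows that $\ell\to\infty$ in probability. Since $Q\ge s\ell$, both $s/Q$ and $(Q-a)/Q$ tend to zero in $\mathbb P_1$-probability. Thus eventually $a>0$, and $s/a\to0$.

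*Step 2: $P$ is negligible.* Rescale so that $a=1$. Then $H\to1$ and $P\to0$ in $\mathbb P_1$-probability. Let $\bar P$ be the $\mathbb P_0$-mean of $P$.

Any real Gaussian variable $X$ that is not identically zero obeys $\mathbb P(|X|\le x\langle|X|\rangle)\le Cx$. If $P\le\epsilon$, then summands carrying at least half of $\bar P$ are at most $2\epsilon/\bar P$ times their means. Markov's inequality gives $\mathbb P_0(P\le\epsilon)\le C\epsilon/\bar P$. By Jensen's inequality, the $\mathbb P_0$-mean of $1/H$ is eventually at least $1/(2+\bar P)$. Hence

$$1-o(1)=\mathbb P_1(P\le\epsilon,\ H\ge1/2)\le C\epsilon\,(2+\bar P)/\bar P.$$

As $\epsilon$ is arbitrary, $\bar P\to0$. So $H\to1$ in probability under both measures, which proves the lemma. ∎

*Proof of Proposition 4.* Take any sequence of indices $i\in U$. Put

$$c_k=\sigma_{ik}\sigma_{ki},\qquad\Sigma=\sum_k|W_{kk}|,\qquad p_j=\frac{|W_{jj}|}\Sigma=\frac{F_{ij}}{\sum_kF_{ik}}.$$

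By Eq. (8), some $c_k$ is eventually positive, so $\Sigma>0$ almost surely. We consider only $j$ with $c_j>0$. Equation (8) and Lemma 2 also give $\|\mathbf W\|_{\rm HS}/\Sigma\to0$ in probability.

Let $\nu$ be the law obtained by sampling $(\xi,\vec\zeta)$ and then choosing $j$ with probability $p_j$. Events that do not involve $j$ keep their original probabilities under $\nu$.

*Step 1: the form of the bias.* Define

$$Q_j=\frac{\Delta_i}{\Delta_{ij}},\qquad\Sigma_j=\sum_kc_k|G_{kk}^{(ij)}|,\qquad P_j=c_j+\sum_{k\ne i,j}c_k\Big|\sum_lG_{kl}^{(ij)}J_{lj}\Big|\Big|\sum_lJ_{jl}G_{lk}^{(ij)}\Big|,$$

and $e_j=P_j/|Q_j|$. The Schur complement formula for $\mathbf G^{(i)}$ gives $|\Sigma-\Sigma_j|\le e_j$ and

$$\sum_jp_j\frac{e_j}\Sigma=\frac1{\Sigma^2}\sum_{j,k}|W_{kj}W_{jk}|\le\frac{\|\mathbf W\|_{\rm HS}^2}{\Sigma^2}.$$

Thus $e_j/\Sigma\to0$ in $\nu$-probability. The weights

$$\hat p_j=\frac{c_j}{\Sigma_j|Q_j|+P_j}=p_j\,\frac\Sigma{\Sigma_j+e_j}$$

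consequently satisfy $\hat p_j\le p_j$ and $\sum_j\langle p_j-\hat p_j\rangle\to0$. Let $\hat\nu\le\nu$ be the measure with these weights.

*Step 2: the bias is small.* Set $Q=\operatorname{sign}(\Delta_{ij})\Sigma_jQ_j$. By Lemma 1 and Step 1, $\hat\nu(P_j\ge\epsilon Q)\to0$ for every $\epsilon>0$.

Condition on $j$, on $\mathbf A^{(ij)}$ and on the column $(\xi_{kj})_{k\ne i,j}$. Under $\hat\nu$, the row $(\xi_{jk})_{k\ne i,j}$ then has a law $\mathbb P_1$ of the form in Lemma 8. By Markov's inequality, the hypothesis of that lemma holds outside a set of conditionings of vanishing mass. Let $\Pi_1$ denote averaging over this row given the column, under the original Gaussian law. We obtain

$$\sum_j\langle|\hat p_j-\Pi_1\hat p_j|\rangle\to0.$$

The same holds for $\Pi_2$, which averages over the column given the row.

Put $\rho_j=\sqrt{\hat p_j}$ and $\|\rho\|^2=\sum_j\langle\rho_j^2\rangle$. Conditional expectation is the best $L^2$ approximation, and $(\sqrt x-\sqrt y)^2\le|x-y|$. Hence $\|\rho-\Pi_1\rho\|$ and $\|\rho-\Pi_2\rho\|$ tend to zero.

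Let $\Pi$ average over both the row and the column. The maximal correlation between these two Gaussian vectors is at most $\theta$, by Gebelein's inequality [14], which extends to independent pairs through the Hermite expansion. So $\|\Pi_1\Pi_2\rho-\Pi\rho\|\le\theta\|\rho-\Pi\rho\|$, and

$$(1-\theta)\|\rho-\Pi\rho\|\le\|\rho-\Pi_1\rho\|+\|\rho-\Pi_2\rho\|\to0.$$

It follows that $\nu$ is within $o(1)$ in total variation of the law $\bar\nu$ with normalised weights $(\Pi\rho_j)^2$. These weights depend only on $j$ and $\mathbf A^{(ij)}$.

*Step 3: conclusion.* Under $\bar\nu$, rows and columns $i$ and $j$ are unbiased, so $\gamma_{ij}$ and $\gamma_{ji}$ are independent standard normals. We have $\Delta>0$ with probability tending to one under $\nu$, and hence under $\bar\nu$. Lemma 2, applied to the index $j$ under $\bar\nu$, gives $\chi_j=1$ with probability tending to one.

Both facts transfer to $\nu$ up to $o(1)$. Under $\nu$, Eq. (8) holds and $\chi_i=1$ with probability tending to one. Therefore

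$$\theta\sum_j\langle\tilde F_{ij}\rangle\ge\Big\langle\min\Big(1,\theta\sum_kF_{ik}\Big)\psi(\gamma_{ij})\psi(\gamma_{ji})\chi_i\chi_j\Big\rangle_\nu\longrightarrow\bar\psi^{\,2}.\qquad∎$$

## Appendix C. Derivation of the two stability lemmas

Write a Gaussian model as $\mathbf A=\mathbf D+\sum_kg_k\mathbf A_k$, with independent standard normals $g_k$. Its free counterpart is

$$\mathbf A_{\rm free}=\mathbf D+L+L',\qquad L=\sum_k\mathbf A_k\otimes\ell_k,\qquad L'=\sum_k\mathbf A_k\otimes\ell_k^*,$$

where the $\ell_k$ are creation operators on the full Fock space, with $\ell_k^*\ell_l=\delta_{k,l}$. Let $S_{ij}=\sigma_{ij}^2$ and $T_{ij}=\tau_{ij}\sigma_{ij}\sigma_{ji}$. For $Y=\operatorname{diag}(y)$,

$$L'YL=\operatorname{diag}(Ty),\qquad L^*YL=\operatorname{diag}(S^Ty),\qquad L'YL'^*=\operatorname{diag}(Sy).\tag{21}$$

For invertible $M=\operatorname{diag}(m)$ this gives a factorisation of the kind used by Lehner [15],

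$$(1-L'M)M^{-1}(1-ML)=\operatorname{diag}(1/m+Tm)-L-L'.\tag{22}$$

*Proof of Lemma 6.* Fix $z$, and let $m$ take the value $m_a$ on group $a$. By Eq. (12), the right-hand side of Eq. (22) equals $z-\mathbf A_{\rm free}+O(1/n)$. By Eq. (21) and the condition on the spectral radius, $\|(ML)^k\|$ and $\|(L'M)^k\|$ decay geometrically in $k$, uniformly for large $n$. Thus $z-\mathbf A_{\rm free}$ has an inverse that is bounded uniformly in large $n$.

We now use Theorem 2.1 of Ref. [16], which implies the following. Let $X=X_0+\sum_kg_kX_k$ be Hermitian of dimension $2n$. Suppose that $\|\sum_kX_k^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/n)$. Then, with probability tending to one, the spectrum of $X$ lies within $o(1)$ of that of $X_{\rm free}$.

Apply this to the Hermitian matrix with off-diagonal blocks $z-\mathbf A$ and $(z-\mathbf A)^*$. It follows that the least singular value of $z-\mathbf A$ exceeds some $c(z)>0$ with probability tending to one. This singular value is 1-Lipschitz in $z$, and $\|\mathbf A\|=O(1)$ with probability tending to one. A finite cover of a large half-disc finishes the proof. ∎

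*Proof of Lemma 7.* On $\partial\Omega$, put $s=\alpha_2/|w+d|^2\in(0,1)$, so that $\alpha_1/|w|^2=1-s$. Then

$$2d\operatorname{Re}w=\frac{\alpha_2}s-\frac{\alpha_1}{1-s}-d^2,$$

which decreases strictly with $s$. Every $w$ with $\operatorname{Re}w>w_0$ lies in $\Omega$, and $w_0$ corresponds to $s=p$. Hence $s\ge p$ on $\partial\Omega$.

With $k(s)=(1-\theta)(1-s)+(1+\kappa)s$, we have on $\partial\Omega$

$$\operatorname{Re}\phi=k(s)\operatorname{Re}w+\kappa ds=\frac{\alpha_2}{2d}\frac{k(s)}s-\frac{\alpha_1}{2d}\frac{k(s)}{1-s}-\frac d2\big[1-\theta+(\theta-\kappa)s\big].$$

Each of the three terms, taken with its sign, is nonincreasing in $s$. So $\operatorname{Re}\phi\le\phi(w_0)$ on $\partial\Omega$. Since $\phi$ is an open map and $\phi(w)\sim w$ at infinity, the intersection of $\phi(\Omega)$ with the half-plane $\operatorname{Re}z>\phi(w_0)$ is nonempty, open and relatively closed. It is therefore the whole half-plane. ∎

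## Appendix D. Derivation of Theorem 2

Let $\mathbb H=\{\operatorname{Re}z>0\}$. Suppose that, along a subsequence, the probability of having no eigenvalue in $\mathbb H$ stays bounded away from zero. Choose $\theta'\in(\theta,1)$ so that replacing $\theta$ by $\theta'$ raises the relevant threshold by less than $\varepsilon$.

Let $\mathbf A_0$ be the Gaussian model with the same $D_i$ and $T_{ij}$, but with off-diagonal variances $S_{ij}=\sigma_{ij}^2-t/n$. For a small fixed $t>0$, its correlations are at most $\theta'$ in absolute value.

Pass to a subsequence along which the $*$-moments of the uniformly bounded operators $\mathbf A_{0,\rm free}$ converge. Let $a_0$ be the element they define in a tracial ultraproduct. The diagonal matrices form a commutative subalgebra $L^\infty$, with conditional expectation $E$ and integral $\int$. The matrices $S^T$, $T$ and $\hat S_{ij}=\sqrt{S_{ij}S_{ji}}$ have entries $O(1/n)$, and so induce bounded maps $L^1\to L^\infty$.

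*Step 1: the limiting spectrum.* By the usual moment method, the limiting $*$-moments depend only on the growth rates and the second moments. Thus $\mathbf A$ has the same limiting $*$-moments as $\mathbf A_0$ plus an independent Ginibre matrix with entries of variance $t/n$. By asymptotic freeness, these are the moments of $a_0+\sqrt t\,c$, where $c$ is a free circular element. Also $\|\mathbf A\|=O(1)$ with probability tending to one.

The Hermitisation lemma [17, Lemma 4.3] shows that the eigenvalue distribution converges in probability to the Brown measure of $a_0+\sqrt t\,c$, under one further condition. For almost every $z$, the logarithm must be uniformly integrable in probability for the singular values $s_1\ge\dots\ge s_n$ of $z-\mathbf A$. We check this for nonreal $z$.

Given the other rows, the off-diagonal entries of row $i$ are independent, with densities $O(\sqrt n)$. Let $\vec v$ be a unit vector orthogonal to the other rows. If some $|v_j|\ge n^{-2}$ with $j\ne i$, then the inner product of $\vec v$ with row $i$ has modulus below $n^{-5}$ with probability $o(1/n)$. Otherwise its modulus is at least $|\operatorname{Im}z|/2$, for large $n$ and bounded $\|\mathbf A\|$. Hence $s_n\ge n^{-6}$ with probability tending to one.

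Next keep only $n-k$ rows, where $3\le k<n/2$, and let $i$ be one of them. Let $\mathbf P$ project onto the orthogonal complement of the $i$th coordinate vector and the other kept rows. The entrywise real part of $\mathbf P$ dominates $\mathbf P/2$, so it has at least $k$ eigenvalues of size at least $1/2$. The squared distance from row $i$ to the span of the others is thus at least half the squared length of a real $k$-dimensional projection of its off-diagonal part.

Such a projection has density at most $(C\sqrt n)^k$ [18, Theorem 1.1]. The inverse squared distance therefore has mean at most $Cn/k$. The sum of these inverse squared distances equals the sum of the inverse squared singular values of the kept rows. By interlacing, $\langle s_{n-2k}^{-2}\rangle\le Cn^2/k^2$. So $n^{-1}\sum_{j\le n-6}s_j^{-1/2}$ has bounded mean, and uniform integrability follows.

*Step 2: analytic continuation.* By our supposition, the Brown measure gives no mass to $\mathbb H$. Zhong [8] proved that this measure has a strictly positive density on the open set $\{z:\operatorname{tr}|z-a_0|^{-2}>1/t\}$, where the trace may be infinite. Hence $g(z)=(z-a_0)^{-1}$ has $L^2$ norm at most $t^{-1/2}$ throughout $\mathbb H$.

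The resolvent identity makes $g$ Lipschitz in $L^1$, and thus weakly continuous in $L^2$. A second use of the identity shows that $\operatorname{tr}(yg(z))$ is analytic for every bounded $y$. With the uniform bound, $g$ is analytic in $L^2$. So

$$m(z)=E\,g(z),\qquad v(z)=E\,[g(\bar z)^*g(z)],\qquad w(z)=z-D-Tm(z)$$

are analytic on $\mathbb H$, with values in $L^2$, $L^1$ and $L^\infty$, respectively.

For large real $z$, solve $1/m=z-D-Tm$ by contraction at finite $n$. By Eq. (22), the resolvent acts on the vacuum as $\sum_k(ML)^kM$. Equation (21) then gives

$$wm=1,\qquad w^2v=1+S^Tv.\tag{23}$$

By the identity theorem, Eq. (23) holds for all $z>0$, with $m$ real.

Moreover, $m(z)>0$ almost everywhere. Indeed, $\int w(z)^{-2}\le1/t$, and wherever $w(z)$ and $w(z')$ have opposite signs we have $|w(z)|\le\|w(z)-w(z')\|_\infty$. By Chebyshev's inequality, this set has measure $O(|z-z'|^2)$. The measure of $\{w(z)<0\}$ therefore has zero derivative in $z$, and it vanishes for large $z$.

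*Step 3: the feedback inequalities.* For $z>0$, set $F_{XY}=\int1_Xm\,\hat S(1_Ym)$ and $q=\int1_U$. On $U$, the identity $wm=1$ gives $1\le zm+\theta'm\hat Sm$. Hence

$$\theta'(F_{UU}+F_{UV})\ge q-z/\sqrt t.$$

For positive vectors, $2\hat S_{ij}y_iy_j\le S_{ji}y_i^2v_j/v_i+S_{ij}y_j^2v_i/v_j$. Summing gives $\int y\hat Sy\le\int y^2(S^Tv)/v$. This passes to the ultraproduct, and by truncation it extends to nonnegative $y\in L^2$ and to our $v$, which is bounded below by $\|w\|_\infty^{-2}$. By Eq. (23), $(S^Tv)/v\le m^{-2}$. Taking $y=(1_U+b1_V)m$ gives

$$\mathcal F(1,b)\le q+(1-q)b^2.$$

Thus Eq. (11) holds with $\theta'$ in place of $\theta$ and $\eta=z/\sqrt t$. For equal variances, $\hat Sy$ is a constant times $\int y$, so $\mathcal F$ is a square. Letting $z\downarrow0$ in Lemma 5 contradicts the choice of $\theta'$ in both cases. ∎
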